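# Nested Carbon Queues: Optimal Carbon–Utility Trade-offs for Federated Learning in Geographically Distributed Data Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Carbon-aware federated learning selects data centers slot by slot under a long-term carbon budget, without knowing future carbon intensities. The CAFE framework of Bian, Wang, Ren and Xu bounds both the budget violation and the learning utility. Its utility bound loses the approximation factor of the per-slot solver, as well as a term that grows with the horizon. This paper removes both losses. Let $R$ bound the utility gain in one slot. We give a deterministic polynomial-time algorithm that spends at most $\kappa$ times the training budget and whose average utility is within $R(e^{-\kappa}+1/T)$ of the hindsight optimum over $T$ slots. Unless P = NP, the term $e^{-\kappa}$ cannot be reduced for any fixed $\kappa$, even offline. We also determine the optimal gap without computational limits, up to a relative error of $e^{-\kappa}$, and exactly when $\kappa=1$: it tends to $(3-2\sqrt2)R$.

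## 1 Introduction

Training a model across geographically distributed data centers makes it possible to move work to the places and hours where electricity is clean. The data cannot move with the work, so the selected data centers must also represent those that rest. Bian et al. [1] formulate this task as maximizing a coreset utility under a total carbon budget. Their algorithm, CAFE, combines a virtual queue with a $1/\gamma$-approximate per-slot solver, where $\gamma\in\{2,3\}$ for their polynomial-time solvers. With control parameter $V$, their bounds have the form

$$
\text{average violation}=O\big(\sqrt{(V+1)/T}\big),\qquad
\text{average utility}\ge \frac{\mathrm{OPT}-4N\delta}{\gamma}-O(T/V).
$$

Here $N$ is the number of data centers and $\delta$ measures data heterogeneity. Three difficulties stand in the way of a stronger result.

**Controlling Both Quantities at Once:** The first bound needs $V\ll T$ and the second needs $V\gg T$. In fact, no choice of parameters makes both informative (Proposition 2).

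**Unknown Future Carbon Intensity:** Carbon spent now may be worth much more later. The model assumes neither a distribution for the intensities nor a bound on their ratio.

**Hardness of the Per-Slot Problem:** Maximizing utility minus priced carbon is NP-hard. The usual analyses pass the solver's approximation factor on to the final guarantee.

Our contributions are as follows.

1. We replace the single virtual queue by a nested family, with one queue for each level of utility per unit of carbon. The resulting greedy algorithm obeys a hard carbon cap and has gap $R(e^{-\kappa}+1/T)$, with coefficient one on the optimum (Theorems 1 and 2). The assumptions of [1] suffice.

2. We prove that $e^{-\kappa}$ is optimal for polynomial-time algorithms, already for the Euclidean coreset utility and even when the future is known (Theorem 3). In this worst-case sense, an efficient algorithm loses only $R/T$ by being online.

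3. We characterize the optimal online gap when running time is unrestricted (Theorem 4). It is asymptotically at least $Re^{-\kappa}/9$, so the gap and the violation cannot both vanish. At $\kappa=1$ it tends to $(3-2\sqrt2)R\approx0.172R$, compared with $R/e\approx0.368R$ in polynomial time.

## 2 Related Works

The closest work is [1], whose model we adopt. Its utility builds on gradient coresets [2] and diverse client selection [3]. Later studies of carbon-aware client selection include [4, 5]. We know of no improvement to the guarantees of [1] in this literature.

Our problem is an instance of adversarial online resource allocation. Balseiro, Lu and Mirrokni [6] guarantee a fraction of the optimum equal to the ratio of the per-slot budget to the largest per-slot consumption. Chiefari et al. [7] treat general constraints, with a fraction that depends on a feasibility margin. Both solve the per-slot problem exactly. Their fractions can be arbitrarily small in our model, although such bounds can be better than ours when the budget is generous. Stradi et al. [8] obtain sublinear regret against benchmarks that follow a spending plan. Sarkar et al. [9] obtain approximate regret $O(\sqrt T)$ with consumption $O(B\log T)+\tilde O(\sqrt T)$ for budget $B$. Their learner acts before seeing the current slot and competes with a fixed action.

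For online knapsack with small items whose value densities vary by a factor $\theta$, exponential prices give the optimal ratio $1+\ln\theta$ [10]. With an *exact* per-slot solver, the same pricing argument gives a gap that decays exponentially in $\kappa$, and we do not claim that rate as new in that setting. With submodular utilities, the existing efficient methods lose more. Sadeghi, Eghbali and Fazel [11] add a curvature term to the ratio, in a continuous model that also allows interaction between slots. Distorted greedy [12] solves the priced per-slot problem with a factor $1-1/e$ on the utility. Theorem 2 avoids these losses, and Theorem 4 identifies the best constant for exact solvers.

Several of our tools are inherited. Nested limits come from revenue management with additive fares [13, 14]. We place the limits on collected utility and combine them with the classical greedy rule [15, 16]. The reduction in Theorem 3 follows the repeated-covering argument of Feige [17] and Guha and Khuller [18]. Theorem 4 uses the idea of buying just enough to track the current optimum, and of testing an algorithm on steadily improving offers, from El-Yaniv et al. [19] and Lin et al. [20].

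## 3 System Model

There are data centers $\mathcal N=\{1,\dots,N\}$ with local losses $f_i$, and $f=\frac1N\sum_i f_i$. In slot $t\in\{0,\dots,T-1\}$, the server observes the carbon intensities $\beta_i^t\ge0$ and the gradients $\nabla f_i(w^t)\in\mathbb R^d$. It then selects a set $\mathcal K^t$, which trains the next model $w^{t+1}$. As in [1], probed gradients are treated as exact. Nothing is assumed about the training update.

### 3.1 Carbon Footprint

Data center $i$ uses energy $E_i^c$ in every slot, and a further $E_i^s$ when selected. Let $s^t=\sum_i\beta_i^tE_i^c$ be the static footprint, and call $p_i^t=\beta_i^tE_i^s$ the *price* of $i$. Selecting $S$ emits

$$
c^t(S)=s^t+p^t(S),\qquad p^t(S)=\sum_{i\in S}p_i^t .
$$

### 3.2 Learning Performance

The utility of a nonempty selection at model $w$ is

$$
U(S\mid w)=b-\sum_{j\in\mathcal N}\min_{i\in S}\|\nabla f_j(w)-\nabla f_i(w)\|.
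$$

For the empty selection, $U(\emptyset\mid w)=b-2N\max_i\|\nabla f_i(w)\|$. The constant $b$ makes all utilities nonnegative. Write $U^t(S)=U(S\mid w^t)$.

### 3.3 Problem Formulation

For a carbon budget $H>0$, the problem is

$$
\textbf{P1:}\qquad\max_{\mathcal K^0,\dots,\mathcal K^{T-1}}\ \frac1T\sum_t U^t(\mathcal K^t)\qquad\text{s.t.}\qquad\sum_t c^t(\mathcal K^t)\le H .
$$

### 3.4 Offline Benchmark

We use two benchmarks. Both know all intensities and may select a different set in every slot.

- $\mathrm{OPT}^{real}$ is the optimum of P1 for the functions $U^t$ that the algorithm actually encountered.
- $\mathrm{OPT}$, the benchmark of [1], is the optimum for the functions $U(\cdot\mid w^{full,t})$, where $w^{full,t}$ is the model under full participation. Let $\pi$ be the fraction of slots in which a fixed optimal solution selects nobody.

We analyze the first benchmark. Proposition 1 transfers the result to the second.

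## 4 Online Data Center Selection

### 4.1 Methodology

Each slot starts from a *base set* $A^t$, which is empty by default. An operator who never wants an idle slot can instead let $A^t$ consist of a cheapest data center. Define the *gain*

$$
u^t(S)=U^t(A^t\cup S)-U^t(A^t).
$$

**Definition 1.** A triple $(B,C,R)$ with $B,R>0$ is *valid* if, with $\mathcal N^t=\{i:p_i^t\le B\}$,

$$
H-\sum_t s^t\le B,\qquad \sum_t c^t(A^t)\le C,\qquad u^t(\mathcal N^t)\le R\quad\text{for all }t .
$$

Thus $B$ bounds the carbon available to the benchmark for training, and $C$ bounds the footprint of the base sets. The algorithm is given a valid triple and a spending level $\kappa>0$. It also takes a free parameter $\gamma\ge1$, whose main setting is $\gamma=1$.

The *efficiency* of adding a data center is its marginal gain divided by its price, and is $\infty$ when the price is zero. For each $\lambda\in(0,\infty]$ we keep a virtual queue

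$$
q(\lambda)=q^0+\text{total marginal gain of all past additions of efficiency at most }\lambda .
$$

Its initial length and its limit are

$$
q^0=\frac{RT}{\gamma}e^{-\gamma\kappa},\qquad \Lambda(\lambda)=\frac{\min\{\lambda B,\;RT\}}{\gamma}.
$$

To see the purpose of this limit, take $\gamma=1$. Refusing additions of efficiency at most $\lambda$ loses at most $\lambda B$ against the benchmark. We refuse them only when such additions have already earned nearly $\lambda B-q^0$.

### 4.2 Per-Slot Problem

In each slot, data centers are added greedily until an addition would overflow a queue.

**Algorithm 1 (Nested carbon queues).** In slot $t$, start with $S=\emptyset$.

1. Consider the $i\in\mathcal N^t\setminus S$ with $v_i=u^t(S\cup\{i\})-u^t(S)>0$. If there is none, go to step 4. Otherwise take one with the largest efficiency $\rho=v_i/p_i^t$.
2. If $q(\lambda)+v_i>\Lambda(\lambda)$ for some $\lambda\in[\rho,\infty]$, *reject* $i$ and go to step 4.
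3. Add $i$ to $S$, add $v_i$ to $q(\lambda)$ for all $\lambda\in[\rho,\infty]$, and return to step 1.
4. Set $S^t=S$ and train with $\mathcal K^t=A^t\cup S^t$.

The function $q$ is a right-continuous step function and $\Lambda$ is nondecreasing. Step 2 therefore only needs to test $\rho$ and the earlier accepted efficiencies above $\rho$. One slot takes $O(N^2d+N^3+N^2T)$ arithmetic operations.

### 4.3 Performance Analysis

We use the assumptions of [1].

**Assumption 1.** $s^t\le H/T$ for all $t$.

**Assumption 2.** $\|\nabla f_i(w)\|\le G$ for all $i$ and $w$.

**Assumption 3.** $\|\nabla f_i(w)-\nabla f(w)\|\le\delta$ for all $i$ and $w$.

**Proposition 1.** Each $u^t$ is monotone and submodular. Under Assumptions 1 and 2, the triple $(H,H,2NG)$ is valid for empty base sets. If Assumption 3 also holds, then $u^t\le\sqrt2N\delta$ for nonempty base sets, and in either case

$$
\mathrm{OPT}^{real}\ge\mathrm{OPT}-\sqrt2N\delta-2NG\pi .
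$$

*Proof.* See Appendix A.

**Remark.** Proposition 1 of [1] bounds the effect of changing the model by $4N\delta$, but its proof covers only nonempty selections. With identical losses, $\delta$ can be arbitrarily small while $U(\emptyset\mid w)$ still varies with $w$. This accounts for the term $2NG\pi$. The term disappears if the benchmark is never idle, or if the idle utility is defined as the constant $b-2NG$.

**Theorem 1.** For every valid triple, Algorithm 1 satisfies

$$
\sum_t c^t(\mathcal K^t)\le C+\kappa B .
$$

In particular, with the triple $(H,H,2NG)$, the average violation is at most $\kappa H/T$. If $C<H$, the choice $\kappa=(H-C)/B$ gives no violation.

*Proof.* See Appendix B.

**Remark.** If the total static footprint is known and is less than $H$, take empty base sets, $C=\sum_ts^t$ and $B=H-C$. Then $\kappa=1$ gives no violation. If it is only known to lie in $[s_-,s_+]$ with $s_+<H$, the same holds with $C=s_+$, $B=H-s_-$ and $\kappa=(H-s_+)/(H-s_-)$.

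**Theorem 2.** For every valid triple, Algorithm 1 satisfies

$$
\frac1T\sum_tU^t(\mathcal K^t)\ \ge\ \frac{\mathrm{OPT}^{real}}{\gamma}-\frac R\gamma e^{-\gamma\kappa}-\frac RT .
$$

In particular, under Assumptions 1–3, the choice $\gamma=1$ with the triple $(H,H,2NG)$ gives

$$
\frac1T\sum_tU^t(\mathcal K^t)\ \ge\ \mathrm{OPT}-\sqrt2N\delta-2NG\Big(\pi+e^{-\kappa}+\frac1T\Big).
$$

*Proof.* See Appendix C.

**Remarks.** Both theorems hold on every run, even if the inputs react to earlier selections. Their first inequalities hold for arbitrary nonnegative monotone submodular utilities.

With $\gamma=1$ and $\kappa=\ln T$, the *total* loss over all slots is at most $2R$. Larger $\gamma$ helps when the attainable gain is small: $\kappa=1$ and $\gamma=\ln T$ collect a $1/\ln T$ fraction of the optimal gain, up to a total loss of $2R$, for $T\ge3$. When efficiencies lie in a known range of ratio $\theta$, the algorithm attains the ratio $1+\ln\theta$ with no curvature term (Appendix C).

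We now compare with [1], using that paper's parameters $V,q^0,\gamma$ and its constant $B_1>0$. Its bounds on the average violation and the average utility are

$$
\bar v=\sqrt{\frac{(q^0)^2}{T^2}+\frac{2VX/\gamma+2B_1}{T}}-\frac{q^0}{T},
$$

$$
\underline U=\frac{\mathrm{OPT}-4N\delta}{\gamma}-\frac1V\left(\frac{(q^0+Tc^{max}-H)\,c^{max}}{\gamma}+\frac{(q^0)^2}{2T}+B_1\right).
$$

We take $X=(\gamma-1)b+2NG$, the value derived in its Appendix B; its theorem statement prints $b+NG$. We take $c^{max}$ to bound the algorithm's per-slot footprint, as its estimate of the queue length requires.

**Proposition 2.** For all $V>0$, $q^0\ge0$ and $\gamma\ge1$, either $\bar v>c^{max}-H/T$ or $\underline U\le\max\{0,b-2NG\}$.

*Proof.* See Appendix D.

**Remark.** In the first case, the violation bound already follows from $c^t\le c^{max}$. In the second, every selection meets the utility bound. Theorems 1 and 2 give an informative pair of bounds under the same assumptions, and neither involves $c^{max}$.

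## 5 Optimality Results

### 5.1 Polynomial-Time Algorithms

**Theorem 3.** Fix $\kappa>0$, $0<\eta<e^{-\kappa}$ and $T\ge1$. Unless P = NP, no deterministic polynomial-time algorithm guarantees both

$$
\sum_tc^t(\mathcal K^t)\le C+\kappa B
\qquad\text{and}\qquad
\frac1T\sum_tU^t(\mathcal K^t)\ge\mathrm{OPT}^{real}-(e^{-\kappa}-\eta)R
$$

for every instance and valid triple. This holds even if the losses are linear and all inputs are known in advance.

*Proof.* See Appendix E.

**Remark.** The hard instances use a nonempty base set and a value of $R$ that is nearly tight for the instance. The theorem shows that Theorem 2 is optimal as a guarantee for all valid triples. It leaves open a better constant for the particular choice $R=2NG$, which is covered by the next lower bound.

### 5.2 Algorithms with Unrestricted Running Time

A *chain* is a sequence $1=x_0<x_1<\dots<x_n$ with $n\ge0$. Its *score* and *weight* are

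$$
\sigma(x)=\sum_{i=1}^n\Big(1-\frac{x_{i-1}}{x_i}\Big),\qquad \omega(x)=\sum_{i=1}^nx_i .
$$

Let $W(\kappa)$ be the infimum of $\mathbb E\,\omega$ over finitely supported random chains with $\mathbb E\,\sigma\ge\kappa$.

**Proposition 3.** For all $\kappa>0$, we have $e^\kappa\le W(\kappa)+1\le9e^\kappa$. Moreover, $W(1)=3+2\sqrt2$, and a single chain attains this value.

*Proof.* See Appendix F.

Consider online algorithms, possibly randomized, whose expected footprint is at most $C+\kappa B$ for every instance and valid triple. Let $\Gamma_T(\kappa)$ be the infimum of the numbers $\Gamma$ for which such an algorithm always has expected gap to $\mathrm{OPT}^{real}$ at most $\Gamma R$.

**Theorem 4.** For every fixed $\kappa>0$, as $T\to\infty$,

$$
\frac1{W(\kappa)+1}-o(1)\ \le\ \Gamma_T(\kappa)\ \le\ \frac1{W(\kappa)}+\frac{1+W(\kappa)/\kappa}{\sqrt T},
\qquad\text{and}\qquad
\Gamma_T(1)\to3-2\sqrt2 .
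$$

The upper bound is attained by a deterministic algorithm that uses exhaustive search in each slot. The lower bounds hold on instances with identical losses, no static energy, $R=2NG$ and $\mathrm{OPT}=\mathrm{OPT}^{real}$.

*Proof.* See Appendix G.

**Remark.** Suppose only Assumptions 1–3 are available, and an average violation of $\kappa H/T$ is allowed. Theorem 2 gives gap $2NG(e^{-\kappa}+1/T)$. Theorem 4, applied at level $1+\kappa$, shows that every algorithm has worst-case gap at least $2NGe^{-\kappa}/(9e)-o(1)$. The optimal trade-off against $\mathrm{OPT}^{real}$ under the assumptions of [1] is therefore $\Theta(NGe^{-\kappa})$.

## 6 Conclusion

Nested queues give carbon-aware data center selection a hard carbon cap and an exponentially small utility gap, with no approximation factor. The trade-off is optimal in polynomial time unless P = NP, and within a constant factor of optimal among all online algorithms. As in [1], the guarantees concern the coreset utility rather than test accuracy. The exact limit of $\Gamma_T(\kappa)$ for general $\kappa$ remains open within the interval of Theorem 4.

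## References

[1] J. Bian, L. Wang, S. Ren, J. Xu. CAFE: Carbon-aware federated learning in geographically distributed data centers. arXiv:2311.03615.

[2] B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.

[3] R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, J. Bilmes. Diverse client selection for federated learning via submodular maximization. ICLR, 2022.

[4] P. Wilhelm, I. Yilmaz, O. Kao. Noise-aware client selection for carbon-efficient federated learning via gradient norm thresholding. arXiv:2603.04194.

[5] W. Gao, O. Tavallaie, A. Y. Zomaya. Towards sustainable federated learning via carbon-aware client selection. arXiv:2611.09552.

[6] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. Operations Research, 2023.

[7] E. F. Chiefari, F. E. Stradi, M. Castiglioni, A. Marchesi. Online resource allocation with general constraints. arXiv:2605.10519.

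[8] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.

[9] D. Sarkar, S. Mukhopadhyay, A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992.

[10] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE, 2008.

[11] O. Sadeghi, R. Eghbali, M. Fazel. Competitive algorithms for online budget-constrained continuous DR-submodular problems. arXiv:1907.00312.

[12] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML, 2019.

[13] M. O. Ball, M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. Operations Research, 2009.

[14] Y. Lan, H. Gao, M. O. Ball, I. Karaesmen. Revenue management with limited demand information. Management Science, 2008.

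[15] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

[16] L. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. Mathematics of Operations Research, 1982.

[17] U. Feige. A threshold of ln n for approximating set cover. Journal of the ACM, 1998.

[18] S. Guha, S. Khuller. Greedy strikes back: Improved facility location algorithms. Journal of Algorithms, 1999.

[19] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica, 2001.

[20] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, Y. Xiao. Competitive online optimization under inventory constraints. arXiv:1901.09161.

[21] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.

## A Proof of Proposition 1

Fix $w$, and write $g_i=\nabla f_i(w)$, $\bar g=\nabla f(w)$ and $G_w=\max_i\|g_i\|$. With the maximum over the empty set equal to zero, every $S$ satisfies

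$$
U(S\mid w)=b-2NG_w+\sum_j\max_{i\in S}\big(2G_w-\|g_j-g_i\|\big).
$$

Each summand is a maximum of numbers in $[0,2G_w]$, so it is monotone and submodular in $S$. Hence $u^t$ is monotone and submodular, and $u^t\le2NG$. Assumption 1 gives $0\le\sum_ts^t\le H$, so $(H,H,2NG)$ is valid for empty base sets.

If $S$ contains some $i$, then Cauchy–Schwarz and $\sum_j(g_j-\bar g)=0$ give

$$
\Big(\sum_j\|g_j-g_i\|\Big)^2\le N\Big(\sum_j\|g_j-\bar g\|^2+N\|g_i-\bar g\|^2\Big)\le2N^2\delta^2 .
$$

So $U(S\mid w)\in[b-\sqrt2N\delta,\,b]$ for all nonempty $S$ and all $w$. This bounds the gain for nonempty base sets.

Also, $U(\emptyset\mid w)\in[b-2NG,\,b]$. The solution attaining $\mathrm{OPT}$ is feasible for P1. Evaluating it at $w^t$ instead of $w^{full,t}$ loses at most $\sqrt2N\delta$ in a nonempty slot and at most $2NG$ in an empty one. ∎

## B Proof of Theorem 1

List all accepted additions, over all slots, in order of efficiency: $\rho_1\le\dots\le\rho_n$. Let their marginal gains be $v_k$ and their prices $p_k=v_k/\rho_k$. Put $Q_k=q^0+v_1+\dots+v_k$, and let $q$ denote the final queues.

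The queue $q(\rho_k)$ was increased at least once, and its last increase passed the test in step 2. Therefore

$$
Q_k\le q(\rho_k)\le\Lambda(\rho_k)=\frac{\min\{\rho_kB,RT\}}{\gamma}. \tag{1}
$$

Using $1-1/z\le\ln z$, we get

$$
p_k\le\frac B\gamma\cdot\frac{Q_k-Q_{k-1}}{Q_k}\le\frac B\gamma\ln\frac{Q_k}{Q_{k-1}} .
$$

Summing and using $Q_n\le RT/\gamma$ gives

$$
\sum_tp^t(S^t)\le\frac B\gamma\ln\frac{RT}{\gamma q^0}=\kappa B .
$$

The theorem follows from $c^t(\mathcal K^t)\le c^t(A^t)+p^t(S^t)$. ∎

## C Proof of Theorem 2

Fix the completed run, and let $(O^t)$ attain $\mathrm{OPT}^{real}$. Feasibility gives $\sum_tp^t(O^t)\le B$, so $O^t\subseteq\mathcal N^t$. Put

$$
Y=\sum_tu^t(S^t),\qquad Y^*=\sum_tu^t(O^t)\le RT .
$$

We claim that

$$
Y\ge Y^*/\gamma-q^0-R. \tag{2}
$$

For any set $P$, monotonicity and submodularity give

$$
u^t(O^t)\le u^t(P)+\sum_{i\in O^t\setminus P}\big(u^t(P\cup\{i\})-u^t(P)\big). \tag{3}
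$$

If no rejection occurs, every slot ends with all marginal gains in $\mathcal N^t$ equal to zero. Then (3) with $P=S^t$ gives $Y\ge Y^*$.

Otherwise, choose for each rejection one level $\lambda$ at which an overflow was found. Let $\lambda^*$ be the largest chosen level. Every rejected candidate has efficiency at most $\lambda^*$. Marginal gains are at most $R$ and queues never decrease, so the final queues satisfy

$$
q(\lambda^*)>\Lambda(\lambda^*)-R. \tag{4}
$$

*Case 1: $\lambda^*B\ge RT$.* Then $Y\ge q(\lambda^*)-q^0>RT/\gamma-R-q^0$, which implies (2).

*Case 2: $\lambda^*B<RT$.* Let $P^t$ consist of the additions in slot $t$ with efficiency greater than $\lambda^*$. By submodularity, the greedy efficiencies within a slot are nonincreasing. So $P^t$ is an initial segment of that slot's additions.

Consider the moment when the current set is $P^t$. Either no candidate remains, or the best candidate is accepted with efficiency at most $\lambda^*$, or it is rejected. In each case, every $i\in\mathcal N^t\setminus P^t$ has marginal gain at most $\lambda^*p_i^t$. Summing (3) with $P=P^t$ yields

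$$
Y^*\le\sum_tu^t(P^t)+\lambda^*B .
$$

The additions outside the sets $P^t$ are exactly those counted in $q(\lambda^*)$. By (4),

$$
Y=\sum_tu^t(P^t)+q(\lambda^*)-q^0>\sum_tu^t(P^t)+\frac{\lambda^*B}{\gamma}-R-q^0\ge\frac{Y^*}\gamma-R-q^0 .
$$

This proves (2).

Let $U_0=\sum_tU^t(A^t)\ge0$. The algorithm's total utility is $U_0+Y$, and monotonicity gives $T\cdot\mathrm{OPT}^{real}\le U_0+Y^*$. Together with (2), this proves the first inequality of the theorem. The second follows from Proposition 1. ∎

**Bounded efficiencies.** Suppose every positive efficiency lies in a known interval $[L,\theta L]$. Run the algorithm with $q^0=0$ and $\gamma=1+\ln\theta$. The proofs of (1) and (2) do not depend on the value of $q^0$, so $Y\ge Y^*/(1+\ln\theta)-R$. By (1), we have $\rho_k\ge\max\{L,\gamma Q_k/B\}$ and $Q_n\le\theta LB/\gamma$. Hence

$$
\sum_kp_k\le\int_0^{\theta LB/\gamma}\frac{dz}{\max\{L,\gamma z/B\}}=\frac{B(1+\ln\theta)}{\gamma}=B .
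$$

## D Proof of Proposition 2

Squaring $\bar v+q^0/T$ gives $T\bar v^2+2q^0\bar v\ge2VX/\gamma$. Hence $\bar v(q^0+T\bar v)\ge VX/\gamma$. If $\bar v\le c^{max}-H/T$, then

$$
(q^0+Tc^{max}-H)\,c^{max}\ge(q^0+T\bar v)\,\bar v\ge VX/\gamma .
$$

Since $\mathrm{OPT}\le b$, it follows that

$$
\underline U\le\frac b\gamma-\frac X{\gamma^2}=\frac{b-2NG}{\gamma^2}\le\max\{0,b-2NG\}.\qquad∎
$$

## E Proof of Theorem 3

We use the theorem of Dinur and Steurer [21]: for every $\alpha>0$, it is NP-hard to approximate Set Cover on $n$ elements within a factor $(1-\alpha)\ln n$.

Suppose the algorithm exists. Let $F_1,\dots,F_m$ be a Set Cover instance with optimum $k$. We cover its elements in rounds. At the start of a round, restrict the sets to the $r\ge1$ elements still uncovered.

**Construction.** Let $M=\lceil8m/\eta\rceil$. Use linear losses with the following gradients in $\{0,1\}^{2r}$, and the same prices in every slot.

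| Data center | Gradient | Price |
|---|---|---|
| One base data center | $(\mathbf 0,\mathbf 1)$ | $0$ |
| One for each set $F_i$ | $(\mathbf 1_{F_i},\mathbf 1-\mathbf 1_{F_i})$ | $1$ |
| $M$ for each element $j$ | $(e_j,\mathbf 0)$ | $(\kappa+1)kT$ |

There is no static energy. Set $H=B=kT$ and $C=0$. The element data centers lie outside $\mathcal N^t$, and the algorithm cannot afford them. We may assume that it always selects the base data center, which is free and cannot lower the utility.

A copy of element $j$ is at distance $\sqrt{r-1}$ from each set containing $j$. It is at distance $\sqrt{r+1}$ from every other set and from the base. Put

$$
D=Mr\big(\sqrt{r+1}-\sqrt{r-1}\big)\ge M\sqrt r .
$$

The terms of the utility indexed by the $m$ set data centers contribute at most $m\sqrt{2r}\le3\eta D/16$ to the gain. So a selection that leaves a fraction $y$ of the elements uncovered has gain between $(1-y)D$ and $(1-y+3\eta/16)D$.

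Choose a rational $R\in[(1+3\eta/16)D,\,(1+\eta/4)D]$. The triple is valid. The benchmark gains at least $D$ per slot by selecting the base and an optimal cover.

**One round.** Suppose that in slot $t$ the algorithm selects $z_tk$ sets and leaves a fraction $y_t$ uncovered. Its guarantees imply that the averages satisfy $\bar z\le\kappa$ and

$$
\bar y\le\frac\eta4+(e^{-\kappa}-\eta)\Big(1+\frac\eta4\Big)\le e^{-\kappa}-\frac\eta2 .
$$

Fix a constant $\xi>0$ with $e^{-(1+\xi)\kappa}\ge e^{-\kappa}-\eta/4$. By Jensen's inequality, the average of $e^{-(1+\xi)z_t}$ is at least $\bar y+\eta/4$. Evaluating these numbers to constant precision, we can therefore find a slot with

$$
y_t+\eta/8\le e^{-(1+\xi)z_t}.
$$

For this slot, $y_t<1$ and $z_t\le\ln(8/\eta)$. If $y_t>0$, then also $z_t\le\ln(1/y_t)/(1+\xi)$. Add the slot's sets to the cover.

**All rounds.** Each round covers a new element, so there are at most $n$ rounds. Over all rounds except the last, the quantities $\ln(1/y_t)$ sum to at most $\ln n$. The cover therefore has size at most

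$$
k\left(\frac{\ln n}{1+\xi}+\ln\frac8\eta\right).
$$

We try every $k\le m$, discard runs that fail to find a suitable slot, and return the smallest cover. Instances with bounded $n$ are solved directly. This gives a polynomial-time $(1-\alpha)\ln n$ approximation for some constant $\alpha>0$, so P = NP. ∎

## F Proof of Proposition 3

**General bounds.** Every chain has $\sigma\le\ln x_n\le\ln(1+\omega)$. Jensen's inequality gives $W(\kappa)+1\ge e^\kappa$.

For the other direction, take

$$
x_i=\frac{(n+1)(n+2)}{(n+1-i)(n+2-i)},\qquad 0\le i\le n .
$$

Then $\sigma=\sum_{k=3}^{n+2}2/k$ and $1+\omega=(n+1)^2$. For the least $n\ge1$ with $\sigma\ge\kappa$, we have $\kappa>\sum_{k=3}^{n+1}2/k\ge2\ln\frac{n+2}3$. Hence $1+\omega\le9e^\kappa$.

**The value $W(1)$.** The chain $(1,\ 1+1/\sqrt2,\ 2+3/\sqrt2)$ has score $1$ and weight $3+2\sqrt2$. Let $\mu=10-7\sqrt2>0.1$. We show that every chain satisfies

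$$
\sigma-\mu\omega\le\sqrt2-1. \tag{5}
$$

This suffices, because $\mathbb E\sigma\ge1$ then forces $\mathbb E\omega\ge(2-\sqrt2)/\mu=3+2\sqrt2$.

Put $r_i=x_{i-1}/x_i$ and $r_{n+1}=0$. Deleting an entry $x_i$ with $i\ge1$ changes $\sigma-\mu\omega$ by $\mu x_i-(1-r_i)(1-r_{i+1})$. Delete entries as long as some such change is nonnegative. The remaining chain satisfies

$$
(1-r_i)(1-r_{i+1})>\mu x_i\qquad(1\le i\le n). \tag{6}
$$

Suppose $n\ge3$. Inequality (6) at $i=3$ gives $\mu x_2=\mu x_3r_3<r_3(1-r_3)\le1/4$. So $r_1r_2=1/x_2>4\mu>0.4$. Inequality (6) at $i=1$ then gives

$$
\mu<(1-r_1)(r_1-r_1r_2)\le\Big(\frac{1-r_1r_2}2\Big)^2<0.09,
$$

a contradiction. Hence $n\le2$.

For $n=0$, the left side of (5) is zero. For $n=1$, it is at most $1-2\sqrt\mu<0.37$. For $n=2$, put $z=\sqrt{\mu x_1}$. Since $x_1/x_2+\mu x_2\ge2z$,

$$
\sigma-\mu\omega\le2-\mu/z^2-z^2-2z .
$$

The right side is concave for $z>0$ and is stationary when $z^3(1+z)=\mu$. This holds at $z=\sqrt2-1$, where its value is $\sqrt2-1$. ∎

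## G Proof of Theorem 4

### G.1 Upper Bound

Write $W=W(\kappa)$ and $\varepsilon=RT/(BW)$. We construct fractional decisions and round them online. Let $O^t$ and $Y^*$ be as in Appendix C.

**Fractional decisions.** In slot $t$, compute the least nondecreasing concave function $h_t$ on $[0,\infty)$ with $h_t(p^t(S))\ge u^t(S)$ for all $S\subseteq\mathcal N^t$. Each breakpoint, including the one at $0$, is attained by a set. Call the linear segments of positive slope *pieces*. Their total rise is at most $R$.

Maintain a step function $r$ on $[0,B]$, initially equal to $\varepsilon$. Process each piece, of length $\ell$ and slope $\rho$, as follows.

1. Choose a finite union of intervals $J\subseteq\{r<\rho\}$, of measure $\min\{\ell,|\{r<\rho\}|\}$, on which $r$ is smallest.
2. Buy a length $\int_J(1-r/\rho)\le\ell$ of the piece.
3. Set $r=\rho$ on $J$.

Let $z_t$ be the total length bought in slot $t$.

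By induction, $r$ records the steepest $B$ units of length among the pieces seen so far and one artificial piece of length $B$ and slope $\varepsilon$. Since $\sum_tp^t(O^t)\le B$, the final $r$ satisfies

$$
Y^*\le\sum_th_t(p^t(O^t))\le\sum_th_t(0)+\int_0^Br .
$$

The rise bought from each piece equals the increase in $\int r$. By concavity, $h_t(z_t)-h_t(0)$ is at least the rise bought in slot $t$. Therefore

$$
\sum_th_t(z_t)\ge Y^*-\varepsilon B=Y^*-RT/W. \tag{7}
$$

Now pick a uniformly random point of $[0,B]$. The successive distinct values of $r/\varepsilon$ at that point form a finitely supported random chain, with

$$
\mathbb E\sigma=\frac1B\sum_tz_t,\qquad
\mathbb E\omega=\frac1{\varepsilon B}\sum_{\text{pieces}}\rho|J|\le\frac{RT}{\varepsilon B}=W .
$$

Suppose $\mathbb E\sigma>\kappa$. Mixing with the trivial chain would give mean score $\kappa$ and mean weight less than $W$, contrary to the definition of $W$. Hence

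$$
\sum_tz_t\le\kappa B. \tag{8}
$$

**Rounding.** Let $\zeta=W/(\kappa\sqrt T)$. If $\zeta\ge1$, selecting only the base sets proves the bound, so assume $\zeta<1$.

Only pieces of slope greater than $\varepsilon$ are bought. Thus $(z_t,h_t(z_t))$ is a convex combination of at most two breakpoints, each of price at most $R/\varepsilon$. Form a lottery that uses this combination with probability $1-\zeta$ and the empty set otherwise. On its support,

$$
\phi_t(S)=\big(u^t(S)/R,\ \varepsilon p^t(S)/R\big)\in[0,1]^2 .
$$

Let $\bar\phi_t$ be the mean of $\phi_t$ under the lottery. Starting from $D_0=0$, choose $S^t$ in the support to minimize the norm of

$$
D_{t+1}=D_t+\phi_t(S^t)-\bar\phi_t .
$$

Under the lottery, the mean of $\|D_{t+1}\|^2$ is at most $\|D_t\|^2+1$. So $\|D_T\|\le\sqrt T$. By (8) and (7),

$$
\sum_tp^t(S^t)\le(1-\zeta)\kappa B+\frac{BW}{\sqrt T}=\kappa B,
$$

$$
\sum_tu^t(S^t)\ge Y^*-\frac{RT}W-\zeta RT-R\sqrt T .
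$$

Selecting $\mathcal K^t=A^t\cup S^t$ proves the upper bound.

### G.2 Lower Bound

Give all data centers the same linear loss, with gradient norm $G$. Take no static energy, empty base sets, $H=B$, $C=0$ and $R=2NG$. Every nonempty selection gains exactly $R$, and the two benchmarks coincide. Within each slot, all data centers will have the same price.

**Instances.** Fix a finitely supported random chain with $\mathbb E\sigma\ge\kappa$. Let $1=y_0<\dots<y_m$ be its possible entries, and let $\alpha_k$ be the probability that it contains $y_k$. Then $\sum_k\alpha_ky_k=1+\mathbb E\omega$. Put $Z=RT/(1+\mathbb E\omega)$.

Group $k$ consists of $\lfloor\alpha_ky_kZ/R\rfloor$ slots of price $RB/(y_kZ)$. The groups contain at most $T$ slots in total. Instance $I_k$ presents groups $0,\dots,k$ in order and gives all remaining slots the price $(\kappa+1)B$.

**The benchmark.** For fixed $k$, let $\nu_j\le\alpha_j$ be the probability that $y_j$ is the chain's largest entry not exceeding $y_k$. Let $M_k=\sum_{j\le k}\nu_jy_j$ be the mean of that entry. On $I_k$, the benchmark can use $\lfloor\nu_jy_jZ/R\rfloor$ slots of each group $j\le k$. This costs at most $B$ and gains at least $ZM_k-(m+1)R$.

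The difference $M_k-M_{k-1}$ is the expected size of the chain's step into $y_k$, counted as zero if $y_k$ is absent. Hence

$$
M_0=1,\qquad\sum_{k=1}^m\frac{M_k-M_{k-1}}{y_k}=\mathbb E\sigma\ge\kappa. \tag{9}
$$

**The algorithm.** Consider an online algorithm with expected footprint at most $\kappa B$ and expected gap at most $\Gamma R$ on all these instances. Let $Y_k$ be its expected gain from groups $0,\dots,k$. This is the same on $I_k$ and $I_m$, because the instances agree through group $k$.

The budget allows less than one slot of price $(\kappa+1)B$ in expectation. The guarantee on $I_k$ therefore implies

$$
Y_k\ge Z(M_k-1)+\Delta,\qquad\Delta=Z-(m+2)R-\Gamma RT .
$$

Set $Y_{-1}=0$ and $1/y_{m+1}=0$. The footprint bound on $I_m$, summation by parts and (9) give

$$
\kappa Z\ \ge\ \sum_{k=0}^m\frac{Y_k-Y_{k-1}}{y_k}
=\sum_{k=0}^mY_k\Big(\frac1{y_k}-\frac1{y_{k+1}}\Big)\ \ge\ \kappa Z+\Delta .
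$$

Thus $\Delta\le0$, which means

$$
\Gamma\ge\frac1{1+\mathbb E\omega}-\frac{m+2}T .
$$

Let $T\to\infty$, and then let $\mathbb E\omega$ approach $W(\kappa)$. This proves the general lower bound.

**The exact value at $\kappa=1$.** If the chain is deterministic, the benchmark above uses only group $k$ on $I_k$. We may then omit group $0$, take $Z=RT/\omega$, and use only $I_1,\dots,I_m$. With $Y_0=0$ and the sums starting at $k=1$, the same computation gives $\kappa Z\ge\kappa Z+\Delta/y_1$. Hence $\Gamma\ge1/\omega-(m+2)/T$.

The optimal chain of Proposition 3 has $m=2$ and $\omega=3+2\sqrt2$, so

$$
\Gamma_T(1)\ge3-2\sqrt2-\frac4T .
$$

Since $1/W(1)=3-2\sqrt2$, the upper bound has the same limit. ∎
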